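# A SHORT PROOF OF THE CONVERGENCE RATE OF THE DISTRIBUTED PROXIMAL-GRADIENT METHOD WITH MULTI-STEP CONSENSUS

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the distributed proximal-gradient method of Li, Wu, Wu, Long and Wang, which handles convex inequality constraints by an exact penalty. The local objectives are convex with bounded Lipschitz gradients, and the time-varying network is uniformly connected, with doubly stochastic weights whose positive entries are bounded below. We give a short, self-contained proof of their $O(1/k)$ bound at the last iterate. The proof uses one descent inequality at two points, and needs no theory of inexact proximal operators. It yields a sharper bound, which contains neither the penalty parameter nor the subgradient bound of the constraints. In particular, we recover their theorem with the explicit constant computed in its proof. The constant printed in its statement has a misplaced factor, and an example shows that it must be corrected.

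*Mathematics subject classification*: 90C25.

*Keywords and phrases*: distributed algorithm, proximal-gradient method, multi-step consensus, exact penalty, last iterate.

## 1. Introduction

Many tasks in estimation, control and resource allocation ask a network of agents to minimize a sum of convex functions, each of which is known to one agent only. A consensus-based algorithm alternates local optimization steps with averaging among neighbours. Its analysis must show that imperfect averaging does not undo the progress of the local steps.

Nedić and Ozdaglar [12] analysed a subgradient method of this kind over time-varying networks, and Johansson et al. [9] used several consensus steps in each iteration. Chen and Ozdaglar [6] combined a growing number of consensus steps with an accelerated proximal-gradient method. Li et al. [10] applied the nonaccelerated method to the exact penalty form of a constrained problem. Their main result [10, Theorem 4.5] is an explicit $O(1/k)$ bound on the optimality gap after $k$ iterations.

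The proofs in [6, 10] rewrite the network average as a centralized iteration with an error in the gradient and another in the proximal step. They estimate both errors and then apply a theorem of Schmidt et al. [16]. That theorem rests on the calculus of $\varepsilon$-subdifferentials and on a lemma for an implicit recursive inequality. The recent analysis of inexact methods by Salzo [15] uses the same two tools. Two further points need attention in [10]: the reduction concerns the objective divided by the number of agents, and [16, Proposition 1] is stated for the running average of the iterates, not for the last one.

A second approach uses inexact oracles. Jakovetić et al. [8] developed it for accelerated methods on smooth problems. Rogozin et al. [14] treated an accelerated method for strongly convex composite problems, by means of an auxiliary trajectory and a convergence theorem for inexact models. Berahas et al. [3] and Choi et al. [7] studied the nonaccelerated iteration without a proximal term.

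In this paper, we prove the theorem of Li et al. directly. The main observation is that the distance to a solution should be measured from *each agent's iterate minus its consensus error*. This completes a square in the usual proximal-gradient inequality, so that the distance recursion becomes explicit. There is then only one error sequence, and a telescoping sum gives the rate. The proof uses only elementary facts about convex functions and stochastic matrices, and we also prove the network estimate that it needs.

Several ingredients are classical. Proposition 4.1 is a network version of the inequality of Beck and Teboulle [2, Lemma 2.3]. As in [8, 14], each local function is linearized at its own agent's iterate. The comparison with the proximal point of the exact average in Lemma 4.2 comes from [6]. Apart from the shift by the consensus error, the potential in Theorem 4.3 is the standard one for gradient methods [1, 17]. The shift is similar in spirit to perturbed iterate analysis [11].

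Section 2 collects the elementary facts, and Section 3 describes the problem, the network and the algorithm. Section 4 proves the convergence rate. Section 5 gives an example concerning the constant, and Section 6 concludes.

## 2. Preliminaries

**2.1. Notation and definitions.** Given $x_1,\dots,x_N\in\mathbb R^d$, we write $\bar x$ for their mean and $\mathbf x$ for the $N\times d$ matrix having them as rows. We put $\|\mathbf x\|^2=\sum_i\|x_i\|^2$, with the Euclidean norm on $\mathbb R^d$. For $u\in\mathbb R^d$, the matrix $\mathbf x-u$ has rows $x_i-u$. The mean minimizes the sum of squared distances, so
$$\|\mathbf x-\bar x\|\le\|\mathbf x-u\|\quad\text{for all }u\in\mathbb R^d. \tag{2.1}$$

Let $J$ be the $N\times N$ matrix with all entries $1/N$, and let $\|\cdot\|_2$ be the spectral norm. A nonnegative matrix $Q$ is *doubly stochastic* if all its rows and columns sum to one. In that case $QJ=JQ=J$ and, by convexity of the square, $\|Q\|_2\le1$. Hence, for doubly stochastic $Q$ and $Q'$,
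$$\|Q-J\|_2=\|Q(I-J)\|_2\le1,\qquad QQ'-J=(Q-J)(Q'-J). \tag{2.2}$$

**2.2. Gradient and proximal steps.** If $f$ is convex with $L$-Lipschitz gradient, then
$$f(y)-f(u)\le\langle\nabla f(x),y-u\rangle+\frac L2\|y-x\|^2\quad\text{for all }x,y,u. \tag{2.3}$$
This is the quadratic upper bound for $f(y)$ minus the linear lower bound for $f(u)$, both taken at $x$.

For a convex function $h:\mathbb R^d\to\mathbb R$, let $\mathrm{Prox}^L_h\{z\}$ be the minimizer of $h+(L/2)\|\cdot-z\|^2$. The optimality condition for $y=\mathrm{Prox}^L_h\{z\}$ is $L(z-y)\in\partial h(y)$, that is,
$$h(y)-h(u)\le L\langle z-y,y-u\rangle\quad\text{for all }u. \tag{2.4}$$
If also $y'=\mathrm{Prox}^L_h\{z'\}$, adding two instances of (2.4) gives $\|y-y'\|^2\le\langle z-z',y-y'\rangle$. Thus the proximal operator is nonexpansive.

## 3. Problem and algorithm

**3.1. Problem.** The agents $V=\{1,\dots,N\}$, where $N\ge2$, wish to solve
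$$\min_{x\in\mathbb R^d}F(x)=\sum_{i=1}^Nf_i(x)\quad\text{subject to}\quad g_s(x)\le0,\quad s=1,\dots,p. \tag{3.1}$$
Throughout, all $f_i$ and $g_s$ are real-valued convex functions on $\mathbb R^d$. The further hypotheses of [10] are as follows.

**Assumption 3.1.**

(a) Each $f_i$ is differentiable, $\nabla f_i$ is $L$-Lipschitz with $L>0$, and $\|\nabla f_i\|\le M_f$ everywhere.

(b) All subgradients of the functions $g_s$ have norm at most $M_g$.

(c) Some point satisfies all the constraints strictly.

(d) Problem (3.1) has a solution $x^*$.

**3.2. Exact penalty function.** Let $P=\max\{0,g_1,\dots,g_p\}$. For $c>0$, put $g_c=cP/N$. The penalized problem is
$$\min_{x\in\mathbb R^d}F_c(x)=F(x)+cP(x)=\sum_{i=1}^N[f_i(x)+g_c(x)]. \tag{3.2}$$

**3.3. Distributed proximal-gradient algorithm.** The consensus step at time $t$ uses a weight matrix $W(t)=[w_{ij}(t)]$. Let $E_t=\{(j,i):w_{ij}(t)>0\}$, and let $E_\infty$ consist of the edges that lie in infinitely many $E_t$.

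**Assumption 3.2.** There are $\eta\in(0,1)$ and an integer $B\ge1$ with the following properties.

(a) All diagonal entries and all nonzero entries of each $W(t)$ are at least $\eta$.

(b) Each $W(t)$ is doubly stochastic.

(c) The graph $(V,E_\infty)$ is connected, and each of its edges occurs at least once in any $B$ consecutive sets $E_t$.

By (b), the weight entering a set of agents always equals the weight leaving it. So $E_\infty$ crosses each cut in both directions, and $(V,E_\infty)$ is strongly connected. As in [10, 12], put
$$B_0=(N-1)B,\qquad\gamma=(1-\eta^{B_0})^{1/B_0},\qquad\Gamma=\frac{2(1+\eta^{-B_0})}{1-\eta^{B_0}}.$$

**Algorithm 1** (DPGMC [10]). Start from arbitrary points $x_i^{(0)}\in\mathbb R^d$. For $k\ge1$ and $i\in V$, compute
$$z_i^{(k)}=x_i^{(k-1)}-\frac1L\nabla f_i(x_i^{(k-1)}),\qquad \hat z_i^{(k)}=\sum_{j=1}^N\chi^{(k)}_{ij}z_j^{(k)},\qquad x_i^{(k)}=\mathrm{Prox}^L_{g_c}\{\hat z_i^{(k)}\}.$$

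Here $\chi^{(k)}$ is the product $W(t)W(t-1)\cdots W(s)$ of the consecutive weight matrices used in iteration $k$. The formula in [10] has $k+1$ factors, while the text there counts $k$ steps. We allow either convention.

The network enters through the following standard estimate. Its proof combines the path argument of [12] with Doeblin's argument for Markov chains.

**Proposition 3.3.** *Under Assumption 3.2, $1-\gamma\le1/N$ and*
$$\|\chi^{(k)}-J\|_2\le\min\{1,2\gamma^k\}\quad\text{for all }k\ge1. \tag{3.3}$$

*Proof.* Let $M$ be a product of $B_0$ consecutive weight matrices, and let $\beta=\eta^{B_0}$. Any agent can be reached from any other along at most $N-1$ edges of $E_\infty$. Cross one of these edges in each window of $B$ steps, and stay in place at all other times. Every step of this walk has weight at least $\eta$, so every entry of $M$ is at least $\beta$. In particular, $1-\gamma\le1-\gamma^{B_0}=\beta\le1/N\le1/2$.

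We can therefore write $M=\beta J+(1-\beta)Q$ with $Q$ doubly stochastic, and (2.2) gives $\|M-J\|_2\le1-\beta$. Split $\chi^{(k)}$ into $\lfloor k/B_0\rfloor$ such products and a remainder. By (2.2) again, $\|\chi^{(k)}-J\|_2\le(1-\beta)^{\lfloor k/B_0\rfloor}$. This is at most $1$, and also at most $\gamma^k/(1-\beta)\le2\gamma^k$. □

## 4. Main results

For the sequences generated by Algorithm 1, define the consensus errors by
$$\mathbf e^{(0)}=\mathbf x^{(0)}-\bar x^{(0)},\qquad\mathbf e^{(k)}=\hat{\mathbf z}^{(k)}-\bar z^{(k)}\quad(k\ge1),\qquad\delta_k=\|\mathbf e^{(k)}\|.$$
Let $\varphi_k=N^{-1}\sum_iF_c(x_i^{(k)})$. By convexity, $F_c(\bar x^{(k)})\le\varphi_k$. We begin with the descent inequality.

**Proposition 4.1.** *Under Assumption 3.1(a), for all $k\ge0$ and $u\in\mathbb R^d$,*
$$\frac2L[\varphi_{k+1}-F_c(u)]+\|\mathbf x^{(k+1)}-\mathbf e^{(k+1)}-u\|^2\le\|\mathbf x^{(k)}-u\|^2+\delta_{k+1}^2. \tag{4.1}$$

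*Proof.* Fix $i$, and write $y$, $\hat z$, $e$ for $x_i^{(k+1)}$, $\hat z_i^{(k+1)}$, $e_i^{(k+1)}$. Write also $x_j=x_j^{(k)}$ and $z_j=z_j^{(k+1)}$, so that $\nabla f_j(x_j)=L(x_j-z_j)$. Adding (2.3) for $f_j$ at $x_j$ to (2.4) for $g_c$ gives
$$\begin{aligned}\frac2L[(f_j+g_c)(y)-(f_j+g_c)(u)]&\le2\langle x_j-z_j+\hat z-y,\,y-u\rangle+\|y-x_j\|^2\\&=\|x_j-u\|^2-\|y-u\|^2+2\langle\hat z-z_j,\,y-u\rangle.\end{aligned}$$
Average over $j$. The vectors $\hat z-z_j$ have mean $e$, so completing the square yields
$$\frac2{NL}[F_c(y)-F_c(u)]\le\frac1N\|\mathbf x^{(k)}-u\|^2-\|y-e-u\|^2+\|e\|^2.$$
Summing over $i$ gives (4.1). □

Next we bound the consensus errors. Put $b=\sqrt N M_f/L$ and $D=\delta_0+b$.

**Lemma 4.2.** *Under Assumptions 3.1(a) and 3.2, for all $k\ge0$,*
$$\|\mathbf x^{(k)}-\bar x^{(k)}\|\le\delta_k\le2D(k+1)\gamma^k. \tag{4.2}$$

*Proof.* The case $k=0$ is clear. For $k\ge1$, the first inequality follows from (2.1) with $u=\mathrm{Prox}^L_{g_c}\{\bar z^{(k)}\}$ and nonexpansiveness.

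The rows of $\chi^{(k)}-J$ sum to zero, so $\mathbf e^{(k)}=(\chi^{(k)}-J)(\mathbf z^{(k)}-\bar x^{(k-1)})$. Since $\|\mathbf z^{(k)}-\mathbf x^{(k-1)}\|\le b$, the first inequality and (3.3) give
$$\delta_k\le\min\{1,2\gamma^k\}(\delta_{k-1}+b).$$
The factor $1$ gives $\delta_k\le\delta_0+kb$ by induction. The factor $2\gamma^k$ then gives $\delta_k\le2\gamma^k(\delta_0+kb)$. □

These two estimates yield the convergence rate.

**Theorem 4.3.** *Let Assumptions 3.1(a) and 3.2 hold, and let $c>0$. Let $x_c^*$ be a minimizer of $F_c$, and put $R=\|\bar x^{(0)}-x_c^*\|$. Then, for all $k\ge1$,*
$$F_c(\bar x^{(k)})-F_c(x_c^*)\le\varphi_k-F_c(x_c^*)\le\frac L{2k}\Big(\sqrt N\,R+\frac{6D}{(1-\sqrt\gamma)^2}\Big)^2. \tag{4.3}$$

*Proof.* Let $S=2D/(1-\sqrt\gamma)^2$. We have $\sum_{k\ge0}(k+1)\gamma^k=(1-\gamma)^{-2}$ and $(k+1)\gamma^{k/2}\le\sum_{j=0}^k\gamma^{j/2}\le(1-\sqrt\gamma)^{-1}$. Hence (4.2) implies
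$$\sum_{k\ge0}\delta_k\le S\qquad\text{and}\qquad(k+1)\delta_k\le S. \tag{4.4}$$

Put $\Delta_k=(2/L)[\varphi_k-F_c(x_c^*)]\ge0$ and $r_k=\|\mathbf x^{(k)}-\mathbf e^{(k)}-x_c^*\|$, so that $r_0=\sqrt N R$. Apply (4.1) with $u=x_c^*$, using the triangle inequality. Apply it again with $u=\bar x^{(k)}$, using $F_c(\bar x^{(k)})\le\varphi_k$ and (4.2). This gives
$$\Delta_{k+1}+r_{k+1}^2\le(r_k+\delta_k)^2+\delta_{k+1}^2, \tag{4.5}$$
$$\Delta_{k+1}\le\Delta_k+\delta_k^2+\delta_{k+1}^2. \tag{4.6}$$
By (4.5), $r_{k+1}\le r_k+\delta_k+\delta_{k+1}$, and so $r_k\le r_0+2S$ for all $k$. Adding $k$ times (4.6) to (4.5), we obtain
$$(k+1)\Delta_{k+1}+r_{k+1}^2\le k\Delta_k+r_k^2+2r_k\delta_k+(k+1)(\delta_k^2+\delta_{k+1}^2).$$
This telescopes, and (4.4) gives
$$k\Delta_k\le r_0^2+2(r_0+2S)S+\sum_{j\ge0}(2j+1)\delta_j^2\le r_0^2+2r_0S+6S^2\le(r_0+3S)^2,$$
which is (4.3). □

The main theorem of [10] follows by enlarging the constant. With $c_0=\sum_j\|x_j^{(0)}\|$ and $c_1=(NM_f+cM_g)/L$, the constant obtained in the last display of its proof is
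$$C=\frac L2(R+8A)^2,\qquad A=\sqrt{\frac{cM_g\Gamma}{NL}}\,(\sqrt{c_0}+\sqrt{c_1})+\Gamma(c_0+c_1). \tag{4.7}$$
The statement in [10] prints $(RL/2+8A)^2$ instead. Section 5 shows that the bound is false with that expression.

**Corollary 4.4** ([10, Theorem 4.5]). *Let Assumptions 3.1 and 3.2 hold, let $c>0$, and let $x_c^*$ minimize $F_c$. Then, for all $k\ge1$,*
$$F_c(\bar x^{(k)})-F_c(x_c^*)\le\frac{C}{(1-\sqrt\gamma)^4}\,\frac1k.$$
*Moreover, if $k$ is the number of iterations completed after $\mathcal K\ge1$ consensus steps, then*
$$F_c(\bar x^{(k)})-F_c(x_c^*)\le\frac{C}{(1-\sqrt\gamma)^4}\,\frac1{\sqrt{\mathcal K}}.$$

*Proof.* By (2.1), $\delta_0\le\|\mathbf x^{(0)}\|\le c_0$. Also $b\le c_1$ and $\Gamma\ge2$, so $12D\le8A$. Proposition 3.3 gives $2\sqrt N\le N^2\le(1-\sqrt\gamma)^{-2}$. Thus the right side of (4.3) is at most $C/[4(1-\sqrt\gamma)^4k]$, which proves the first claim with a factor $4$ to spare.

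For the second claim, iteration $l$ uses at most $l+1$ consensus steps, so $\mathcal K\le\sum_{l=1}^{k+1}(l+1)-1=(k^2+5k+2)/2$. If $k\ge1$, then $\sqrt{\mathcal K}\le2k$ and the spare factor suffices. If $k=0$, then $\mathcal K=1$. Since $F_c$ is $Lc_1$-Lipschitz, the gap is then at most $Lc_1R\le C$. □

**Remark 4.5.** The bound (4.3) does not involve $M_g$, and it depends on $c$ only through the position of $x_c^*$. Its proof uses the network only through double stochasticity and (3.3). For a constant weight matrix $W$ with second largest singular value $\sigma_2(W)<1$, it therefore holds with $\gamma=\sigma_2(W)$.

**Remark 4.6.** The bound $M_f$ can be dropped from Theorem 4.3 at the cost of changing $D$. This covers the quadratic objectives in [10, Section 5]. (See [3, 14] for related analyses without bounded gradients.) Put
$$v=\frac1N\sum_i\nabla f_i(x_c^*),\qquad w=x_c^*-\frac vL,\qquad b'=\frac1L\Big(\sum_i\|\nabla f_i(x_c^*)-v\|^2\Big)^{1/2}.$$
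Optimality gives $x_c^*=\mathrm{Prox}^L_{g_c}\{w\}$. The maps $I-\nabla f_i/L$ are nonexpansive, by the inequality $\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L\langle\nabla f_i(x)-\nabla f_i(y),x-y\rangle$ [13, Theorem 2.1.5]. Hence, for $k\ge1$,
$$\|\mathbf x^{(k)}-x_c^*\|\le\|\mathbf z^{(k)}-w\|\le\|\mathbf x^{(k-1)}-x_c^*\|+b'.$$
It follows that $\delta_k=\|(\chi^{(k)}-J)(\mathbf z^{(k)}-w)\|\le2\gamma^k(\|\mathbf x^{(0)}-x_c^*\|+kb')$. So (4.2), and with it (4.3), holds with $D=\|\mathbf x^{(0)}-x_c^*\|+b'$.

We now return to the constrained problem by the usual exact penalty argument [4]. Under Assumption 3.1(c) and (d), there is a multiplier $\lambda\in\mathbb R^p_+$ such that $F(x^*)\le F(x)+\sum_s\lambda_sg_s(x)$ for all $x$ [5, Proposition 5.3.1].

**Theorem 4.7.** *Let Assumptions 3.1 and 3.2 hold, and let $c>\sum_s\lambda_s$. Let $\epsilon_k$ be the right side of (4.3) with $R=\|\bar x^{(0)}-x^*\|$. Then, for all $k\ge1$,*
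$$F(\bar x^{(k)})-F(x^*)\le\epsilon_k\le\frac{C}{(1-\sqrt\gamma)^4k},\qquad P(\bar x^{(k)})\le\frac{\epsilon_k}{c-\sum_s\lambda_s}.$$

*Proof.* Since $g_s\le P$, we have $F_c(x)-F(x^*)\ge(c-\sum_s\lambda_s)P(x)\ge0$ for all $x$. As $F_c(x^*)=F(x^*)$, the point $x^*$ minimizes $F_c$. Now use Theorem 4.3, the inequality $F\le F_c$ and the comparison of constants in Corollary 4.4. □

This gives the estimate of [10, Theorem 4.8], together with a bound on the constraint violation. It is in this approximate sense that $\bar x^{(k)}$ solves (3.1).

## 5. An example

Fix a network satisfying Assumption 3.2, and let $m\ge1$ be an integer. Let $H$ be the Huber function, with $H(t)=t^2/2$ for $|t|\le1$ and $H(t)=|t|-1/2$ otherwise. Take $d=p=1$, the constraint function identically $-1$, and
$$c=1,\qquad L=M_f=M_g=\frac1m,\qquad f_i(x)=\frac1mH(x-2m),\qquad x_i^{(0)}=0.$$
Assumption 3.1 holds, $P=0$ and $x_c^*=2m$. For $k\le m$, Algorithm 1 gives $x_i^{(k)}=k$. Therefore
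$$F_c(\bar x^{(m)})-F_c(x_c^*)=N\Big(1-\frac1{2m}\Big)\ge\frac N2.$$

Here $RL/2=1$, $c_0=0$, $c_1=N+1$ and $cM_g/L=1$, so $(RL/2+8A)^2$ does not depend on $m$. A bound with this constant would tend to zero at $k=m$ as $m\to\infty$, which is impossible. The printed constant therefore has to be corrected, and (4.7) does so.

In the same limit, the gap at $k=m$ tends to $N$ and the right side of (4.3) tends to $2N$. Thus the term $NLR^2/(2k)$ in (4.3) cannot be reduced by more than a factor of two.

## 6. Conclusion

We have derived the last-iterate rate of Li et al., under their assumptions, from the single inequality (4.1) and a geometric bound on the consensus error. Taking $u$ to be a minimizer controls the distances, and taking $u$ to be the current average shows that the objective is almost monotone. No reduction to an inexact centralized method is needed, and the resulting constant is smaller than the one computed in the original proof.
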